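# Adaptive Gradient Weighting for Stochastic Optimization with Unknown Heterogeneous Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic gradients collected from different clients can have very different noise levels. When the levels are known, inverse-variance weighting can improve convergence by polynomial factors. We ask whether the same rate is attainable when the levels are arbitrary and unknown and each client reports only one gradient. We show that it is, up to a constant factor, for Lipschitz convex, smooth convex and smooth nonconvex objectives. The result covers a large class of symmetric noise, including Gaussian noise with arbitrary unknown covariances of effective rank at least q, for any fixed q > 2. The constant does not depend on the dimension, the horizon or the noise levels. The threshold is sharp, since at effective rank two every algorithm loses a factor of order √(log T). For both convex classes, we also prove that the rate is the known-variance minimax rate for every sequence of noise levels. The method weights each client by the size of its gradient residual at a pilot estimate.

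## 1 Introduction

In federated and streaming learning, successive gradients come from different clients. Their quality varies with local sample sizes, measurement devices and privacy settings, and the learner is rarely told about these differences. Consider a $G$-Lipschitz convex objective on a domain of diameter $D$. Let the $t$th of $T$ gradients have noise variance $\sigma_t^2$, and write $m_t^2=G^2+\sigma_t^2$. Three error bounds are natural:

$$
\frac{D}{T}\Big(\sum_t m_t^2\Big)^{1/2}\ \ge\ \frac{D\sqrt T}{\sum_t m_t^{-1}}\ \ge\ \frac{D}{(\sum_t m_t^{-2})^{1/2}}. \tag{1.1}
$$

The first is the usual guarantee for stochastic gradient descent (SGD) and AdaGrad-type methods. One very noisy client can make it useless. The second was proposed by Zhang et al. (2022), who approach it without knowing the levels when their variation over time is bounded. The third belongs to an oracle that knows the levels and weights by inverse variance. This leaves an open problem: *can the oracle rate be attained for arbitrary unknown noise levels?*

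There are two obstacles. First, a client is seen once, and earlier clients say nothing about its variance. Second, a weight computed from a gradient is correlated with the noise in that gradient. For anisotropic noise, such weighting rotates the mean update, and the usual convex and accelerated analyses no longer apply.

Our starting point is an idea of Wu et al. (2025). To protect decentralized learning from poisoned data, they multiply each client's learning rate by a decreasing function of its gradient norm at a pilot estimate, and they repeat this with improved pilots. Their weights separate normal clients from biased ones. We use the idea to imitate inverse-variance weights over an unbounded range of noise levels.

Our contributions are as follows. **Algorithmically**, we construct a sequential gradient estimator that is exactly unbiased and has variance of a prescribed order. Its cost, measured in effective sample size, is within a constant of the oracle's. It can be inserted into any stochastic first-order method. **Theoretically**, we determine the known-variance minimax rate for every sequence of levels in Lipschitz and in smooth convex optimization. We attain these rates, and their nonconvex analogue, without the levels and without logarithmic loss. For Gaussian noise, we show that effective rank two is the exact threshold for such adaptation in the Lipschitz class.

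Section 2 discusses earlier work. Section 3 defines the model and determines the oracle rate. Section 4 develops the adaptive method and its limits. Section 5 gives examples, and Section 6 concludes. All proofs are in the Appendix.

## 2 Related Work

**Optimization with heterogeneous noise.** Song et al. (2015) choose learning rates for data sources with known noise levels. AdaGrad (Duchi et al., 2011) adapts to the sum of squared gradient norms. The closest work is that of Zhang et al. (2022), who estimate the current noise level from past gradients. They assume less than we do about the shape of the noise, but they restrict how its level changes. Nonlinear updates and medians are known to handle symmetric heavy-tailed noise (Jakovetić et al., 2023; Puchkin et al., 2024), with guarantees stated in terms of a common noise scale.

**Estimation with unknown variances.** The problem of a common mean goes back to Neyman and Scott (1948), and Chen and Shao (1993) study iterated residual weighting asymptotically. With one observation per source, Chierichetti et al. (2014) show that unknown variances can cost polynomial factors in one dimension. Compton and Valiant (2024) come within polylogarithmic factors of the known-variance error, with the best observation omitted, for spherical Gaussians in dimension at least two. Further results include Liang and Yuan (2020), Diakonikolas et al. (2025), Han et al. (2026) and, for regression, Compton and Schramm (2026). Maleki et al. (2026) list unknown heteroskedasticity among the open directions of high-dimensional statistics.

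**Reweighting at a pilot.** We take pilot-based client weights and their multi-stage refinement from Wu et al. (2025). Our weight function is the classical Cauchy weight, and shrinking its radius is a form of graduated nonconvexity (Blake and Zisserman, 1987). The unbiasedness of reflection-equivariant statistics under symmetric noise is also classical (Hogg, 1960).

The estimation results above bound the error on a fixed sample with high probability. An optimizer also has to decide when to move, and it needs unbiasedness and a variance bound at that random time. Section 4.2 supplies these properties.

## 3 Stochastic Optimization with Known Noise Levels

We write $\|\cdot\|$ for the Euclidean and operator norms and $\|\cdot\|_F$ for the Frobenius norm. The effective rank of a covariance matrix $\Sigma$ is $\operatorname{tr}\Sigma/\|\Sigma\|$. The positive constants $c$ and $C$ may change between occurrences. They depend only on the number $\kappa$ in Condition 3.

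### 3.1 Problem Description

At round $t$ the learner sends $x_t\in\mathcal X\subseteq\mathbb R^d$ to client $t$ and receives
$$g_t=\nabla f(x_t)+\xi_t.$$
For nonsmooth $f$, the symbol $\nabla f$ denotes a fixed choice of subgradient. Given the past and $x_t=x$, the noise has law $\nu_{t,x}$. These laws are fixed in advance and may depend on both $t$ and $x$.

**Condition 1 (Objective).** The problem belongs to one of the following classes, with known parameters.

- **Class I.** The set $\mathcal X$ is compact and convex with diameter at most $D$, the function $f$ is convex, and $\|\nabla f\|\le G$.
- **Class II.** The set $\mathcal X$ is as above, $f$ is convex with $L$-Lipschitz gradient, and $\|\nabla f\|\le LD$ on $\mathcal X$.
- **Class III.** Here $\mathcal X=\mathbb R^d$, the gradient is $L$-Lipschitz, and the starting point satisfies $f(x_1)-\inf f\le\Delta$.

**Condition 2 (Noise level).** Each $\nu_{t,x}$ has mean zero and satisfies $\mathbb E\|\xi\|^2\le\sigma_t^2$.

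The gradient bound in Class II is automatic when the minimizer is interior. Condition 2 places no restriction on the *profile* $(\sigma_1,\dots,\sigma_T)$. The error $\operatorname{Err}(x)$ is $f(x)-\min_{\mathcal X}f$ in Classes I and II, and $\|\nabla f(x)\|$ in Class III.

### 3.2 The Oracle Rate

We use three standard results. Suppose that $K$ gradient estimates are available, each conditionally unbiased with conditional variance at most $s^2$.

- In Class I, projected SGD has expected error $O\{D(G+s)/\sqrt K\}$ (Nemirovski et al., 2009).
- In Class II, accelerated stochastic approximation has expected error $O(LD^2/K^2+sD/\sqrt K)$ (Lan, 2012).
- In Class III, a uniformly chosen iterate of SGD with step $1/L$ satisfies $\mathbb E\|\nabla f\|^2\le2L\Delta/K+s^2$ (Ghadimi and Lan, 2013).

Their proofs use only these two conditional moment properties. We call them the *base methods*. Each has expected error $O(\varepsilon_K)$ when $s=O(h_K)$, with the following values.

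| Class | $h_K$ | $\varepsilon_K$ |
|---|---|---|
| I | $G$ | $GD/\sqrt K$ |
| II | $LD/K^{3/2}$ | $LD^2/K^2$ |
| III | $\sqrt{L\Delta/K}$ | $\sqrt{L\Delta/K}$ |

Define the effective sample size at accuracy $h$ by
$$
N_T(h)=\sum_{t\le T}p_t(h),\qquad p_t(h)=\frac{h^2}{h^2+\sigma_t^2}.
$$
Let $K_T$ be the largest positive integer $K$ with $K\le N_T(h_K)$, or $1$ if there is none. The **oracle rate** is
$$\mathcal R_T=\varepsilon_{K_T}.$$
In Class I it has the order of the last expression in (1.1), capped at $GD$.

A learner who knows the profile attains this rate. It queries one point until the values $p_t(h)$ sum to at least one, and it averages the replies with these weights. The average has variance at most $h^2$ and uses at most two units of effective sample size. With $h=h_{K_T}$, this allows $\lfloor K_T/2\rfloor$ steps of the base method.

**Theorem 1 (Optimality for every profile).** *Consider Class I or II. For every $T$ and every profile, there are a dimension and a finite family of instances satisfying Conditions 1 and 2 with the following property. Every randomized algorithm, even one given the profile, has*
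$$\mathbb E\operatorname{Err}(\hat x)\ge c_0\mathcal R_T$$
*on some instance, where $c_0>0$ is absolute. In Class I, the noise can be taken Gaussian with $\operatorname{tr}\Sigma\ge3\|\Sigma\|$.*

Thus $\mathcal R_T$ is the best dimension-free guarantee that knowledge of the variances can provide in the convex classes. We now remove that knowledge.

## 4 Stochastic Optimization with Unknown Noise Levels

### 4.1 Weighted Gradient Descent

For a radius $r>0$, give a residual $z$ the weight
$$
\gamma_r(z)=\frac{r^2}{r^2+\|z\|^2}=r^2\int_0^\infty e^{-\lambda(r^2+\|z\|^2)}\,d\lambda. \tag{4.1}
$$
This is a mixture of exponential weights over all values of their tuning parameter. By Jensen's inequality, $\mathbb E\gamma_h(\xi_t)\ge p_t(h)$.

**Condition 3 (Noise shape).** There is a known $\kappa\in(0,1]$ such that each $\nu_{t,x}$ is symmetric about zero and, for all $v\in\mathbb R^d$ and $r>0$,
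$$
\big\langle v,\ \mathbb E[\gamma_r(v+\xi)(v+\xi)]\big\rangle\ \ge\ \kappa\|v\|^2\,\mathbb E\gamma_r(v+\xi). \tag{4.2}
$$

If $v$ is the true gradient minus a pilot, (4.2) says that the weighted residual points toward the truth on average. The condition is unchanged by rescaling the noise, so it carries no information about $\sigma_t$.

**Proposition 1 (Admissible noise).** *Inequality (4.2) holds in the following cases.*

1. *The noise is $N(0,\Sigma)$ with $\operatorname{tr}\Sigma\ge q\|\Sigma\|$ and $q>2$. Then $\kappa=1-2/q$ is valid.*
2. *The noise has an even density with convex superlevel sets, and $\mathbb E\|\xi\|^4\,\mathbb E\|\xi\|^{-4}\le B^2$. Then $\kappa=1/(36B)$ is valid.*
3. *The noise is any mixture of laws satisfying (4.2) with a common $\kappa$.*

The most direct use of (4.1) is as a client-specific learning rate. This already suffices to visit a nearly stationary point.

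**Proposition 2 (Weighted SGD).** *Assume Class III and Conditions 2 and 3. The iteration $x_{t+1}=x_t-(\kappa/L)\gamma_h(g_t)g_t$ satisfies*
$$
\mathbb P\Big(\min_{t\le T}\|\nabla f(x_t)\|>h\Big)\le\frac{6L\Delta}{\kappa^2h^2N_T(h)}.
$$

This argument needs only a descent direction. The convex base methods need unbiased gradients, whereas the mean of $\gamma_h(g_t)g_t$ need not even be parallel to $\nabla f(x_t)$. We therefore center the weights at a pilot computed at the current query point.

### 4.2 Adaptive Gradient Estimation

Fix a point $x$ and an accuracy $h$. Put $\mu=\nabla f(x)$, and number the replies at $x$ as $g_1,g_2,\dots$. For an index set $\mathcal I$, define
$$
\mathcal T_r^{\mathcal I}(\theta)=\frac{\sum_{i\in\mathcal I}\gamma_r(g_i-\theta)g_i}{\sum_{i\in\mathcal I}\gamma_r(g_i-\theta)}.
$$
Set $\delta=\kappa/100$, $\beta=1+\kappa/2$ and $r_j=\beta^jh$.

**Stage 1 (Pilot).** After $t$ replies, let $J$ be the least $j\ge0$ with
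$$\delta r_j\ge h+\max_{i\le t}\|g_i-g_1\|.$$
Starting from $g_1$, apply $\mathcal T_{r_J}^{\mathcal I},\mathcal T_{r_{J-1}}^{\mathcal I},\dots,\mathcal T_{r_1}^{\mathcal I}$ in this order, with $\mathcal I=\{1,\dots,t\}$. Call the result $\theta_t$.

**Stage 2 (Validation).** A pilot is accepted when later clients give it enough weight and their weighted mean stays close to it. Testing every pilot would create too many chances for a false acceptance. We therefore nominate pilots at random, with the weight of the next client as the nomination probability.

> **Algorithm 1: Adaptive gradient estimation**
>
> **Input:** a point $x$ and an accuracy $h$. Start with an empty list. For $t=1,2,\dots$:
>
> 1. Obtain $g_t$ from the next client at $x$.
> 2. For each listed pair $(\theta,s)$, oldest first, put $\mathcal I=\{s+1,\dots,t\}$. Return $\hat g=\theta$ if
> $$\sum_{i\in\mathcal I}\gamma_h(g_i-\theta)\ge2\quad\text{and}\quad\|\mathcal T_h^{\mathcal I}(\theta)-\theta\|\le h. \tag{4.3}$$
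> 3. If $t\ge2$, add $(\theta_{t-1},t)$ to the list with probability $\gamma_h(g_t-\theta_{t-1})$.
> 4. Compute $\theta_t$ by Stage 1.

**Theorem 2 (Oracle property of the gradient estimator).** *Assume Conditions 2 and 3. Algorithm 1 stops at an almost surely finite time $\tau$. Conditionally on everything before the call,*
$$
\mathbb E\hat g=\nabla f(x),\qquad
\mathbb E\|\hat g-\nabla f(x)\|^2\le Ch^2,\qquad
\mathbb E\exp\Big\{c\sum_{t\le\tau}p_t(h)\Big\}\le2,
$$
*where the sum runs over the clients used in the call.*

Up to constants, these are the three properties of the known-variance average in Section 3.2. A call may read many noisy clients, but it uses only a constant amount of effective sample size. Its arithmetic cost is at most $C\tau^2d\log(2+\max_i\|g_i-g_1\|/h)$.

### 4.3 The Choice of $h$

The best accuracy $h_{K_T}$ depends on the profile, including clients not yet seen. Doubling removes this dependence.

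> **Algorithm 2: Multi-stage adaptive optimization**
>
> For $K=1,2,4,\dots$, restart the base method and run it for $K$ steps. Obtain each gradient from Algorithm 1 with $h=h_K$, and tune the method to the variance bound in Theorem 2. After any number $T$ of clients, report the output $\hat x_T$ of the last completed run, or the starting point if no run is complete.

**Theorem 3 (Oracle rate without the noise levels).** *Assume Conditions 1–3. For every dimension, every profile and every $T$,*
$$\mathbb E\operatorname{Err}(\hat x_T)\le C\,\mathcal R_T.$$

Algorithm 2 uses neither $T$ nor any bound on the noise levels. In Class I it attains the smallest bound in (1.1), and Theorem 1 shows that this is optimal for each profile even within Condition 3. In Class II it retains acceleration.

**Remark 1 (Heavy tails).** The proofs of Theorems 2 and 3 use Condition 2 only through $\mathbb E\gamma_h(\xi_t)\ge p_t(h)$. If we assume instead that $\mathbb P(\|\xi_t\|\le\sigma_t)\ge1/2$, this inequality holds with a factor $1/2$. Both theorems then remain valid without any moments. By Proposition 1, this covers multivariate Cauchy noise whose scatter matrix has effective rank at least three.

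### 4.4 The Limits of Adaptation

Theorem 3 applies to Gaussian noise under any fixed lower bound $q>2$ on the effective rank. It cannot be extended to $q=2$.

**Theorem 4 (Sharpness of the threshold).** *Consider Class I with $d=2$ and $T\ge2$. For every algorithm that is not given the profile, there are a linear objective and a profile of spherical Gaussian noise such that*
$$\mathbb E\operatorname{Err}(\hat x)\ge\frac{\sqrt{\log T}}{48}\,\mathcal R_T.$$

**Remark 2 (Moment assumptions alone do not suffice).** Let $f(x)=Gx$ on $[-D/2,D/2]$. Odd clients are exact. Even clients return $-G$ with probability $1-p$ and $(2-p)G/p$ otherwise, so they are unbiased. Form a second instance by reversing all signs and exchanging the parities. The two transcripts have total variation distance at most $Tp$. For $p=1/(2T)$, every algorithm has error of order $GD$ on one of them, although $\mathcal R_T=O(GD/\sqrt T)$ on both.

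## 5 Examples

We illustrate Theorem 3 by calculation and report no numerical experiments.

**An unknown reliable subset.** Suppose that some $m$ clients have $\sigma_t\le\sigma$. Their positions and the levels of all other clients are arbitrary. Since $N_T(h)\ge mh^2/(h^2+\sigma^2)$, the errors in the three classes are at most a constant times
$$
\frac{D(G+\sigma)}{\sqrt m},\qquad
\frac{LD^2}{m^2}+\frac{\sigma D}{\sqrt m},\qquad
\sqrt{\frac{L\Delta}{m}}+\Big(\frac{L\Delta\sigma^2}{m}\Big)^{1/4}.
$$
These are the standard rates for those $m$ clients alone, and they hold for all subsets at once.

**A polynomial improvement.** In Class I, let $\sqrt T$ clients be exact and let the rest have $\sigma_t=G\sqrt T$. The first two bounds in (1.1) are of order $GD$. Theorem 3 gives $O(GD\,T^{-1/4})$.

**Pooling across noise levels.** Let the variances be $G^2,2G^2,\dots,TG^2$ in any order. Every subset bound above is at least $GD$ in Class I. Theorem 3 gives $O(GD/\sqrt{\log T})$. Here a logarithmic loss in the theorem would have removed the convergence guarantee.

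## 6 Conclusion

Under Condition 3, one gradient per client suffices to attain the known-variance rate for an arbitrary noise profile. Three limitations remain. First, the Class II lower bound uses asymmetric noise, so it does not exclude faster rates that exploit symmetry. We prove no profile-wise lower bound for Class III. Second, Algorithm 1 stores the gradients of the current call and takes quadratic time in their number, and our constants are large. Third, the noise laws may depend on the client and the query, but not otherwise on the history.

## Appendix: Proofs

### A.1 Proof of Theorem 1

Let $\mathcal X$ be the centered ball of radius $\rho=D/2$ in $\mathbb R^{nM}$, with coordinates split into $n$ blocks of size $M$. We choose an instance at random and condition on the algorithm's own randomness.

**Class I.** Put $N=N_T(G)$ and $n=\lceil16(N+1)\rceil$, and take $M\ge\max\{3,T\log n\}$. Let $u=(u_1,\dots,u_n)$ have independent uniform entries $\pm M^{-1/2}$. Define
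$$f(x)=G\max_j\langle u_j,x^{(j)}\rangle,$$
where $x^{(j)}$ is the $j$th block. Its minimum is at most $-G\rho/\sqrt n$.

Let $j_t$ be the least maximizing index at $x_t$. The client returns $Gu_{j_t}+N(0,\sigma_t^2I_M/M)$ in block $j_t$ and zero elsewhere. We also reveal $j_t$, which contributes at most $\log n$ to the mutual information with $u$.

Given $j_t$ and the past, the information in the reply is at most the entropy of $u_{j_t}$. It is also at most the divergence of the reply from pure noise. Hence it is bounded by
$$\min\{M\log2,\ MG^2/(2\sigma_t^2)\}\le2Mp_t(G).$$
The chain rule gives $I(u;\hat x)\le2M(N+1)$.

For each fixed $x\in\mathcal X$, the variable $\langle u,x\rangle$ is centered and sub-Gaussian with variance proxy $\rho^2/M$. Lemma 1 of Xu and Raginsky (2017) then gives
$$|\mathbb E\langle u,\hat x\rangle|\le\{2\rho^2I(u;\hat x)/M\}^{1/2}\le2\rho\sqrt{N+1}.$$
Since $f(x)\ge G\langle u,x\rangle/n$, the expected error is at least $G\rho/(2\sqrt n)$. Finally, $n\le51K_T$.

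**Class II.** We combine a smoothed maximum (Guzmán and Nemirovski, 2015), hidden directions (Woodworth and Srebro, 2017) and Bernoulli masking (Arjevani et al., 2023).

Put $K=K_T+1$, so that $N_T(h_K)<K$. Set $n=2K$ and $b=\rho/(4n^{3/2})$. Choose a coordinate $i_j$ uniformly and independently from each block $j$. Write $z_j=x_{i_j}-jb$, and define
$$
F(x)=\max_{w}\Big\{\sum_jw_jz_j-\frac b4\|w\|^2\Big\},\qquad f=\frac{Lb}2F,
$$
where $w$ ranges over the probability simplex. Then $f$ is convex with $L$-Lipschitz gradient, and $\|\nabla f\|\le Lb/2\le h_K\le LD$.

The maximizer has the form $w_j=2(z_j-\ell)_+/b$. Since $w_j\le1$, we have $\ell\ge\max_jz_j-b/2$. Suppose that $|x_{i_j}|\le b/4$ for all $j\ge k$. Then $z_j\le z_k-b/2$ for $j>k$, so those weights vanish. The gradient therefore equals that of the function built from the first $k$ blocks alone.

Client $t$ returns $B_t\nabla f(x_t)/p_t(h_K)$, where the $B_t$ are independent Bernoulli variables with means $p_t(h_K)$. This reply is unbiased with variance at most $\sigma_t^2$. By Markov's inequality, $\sum_tB_t<n$ with probability at least $1/2$. Condition on such a sequence. Number the queries with $B_t=1$ consecutively, and count the output as one further query.

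Consider a simulated run in which query $k$ is answered using the first $k$ blocks. In that run, query $k$ is independent of $i_k,\dots,i_n$. For each $j\ge k$, it has $|x_{i_j}|>b/4$ with probability at most $16\rho^2/(b^2M)$. Take $M\ge32n^2\rho^2/b^2$. With probability at least $1/2$, none of these events occurs, and the real and simulated runs agree by induction.

In that case $|\hat x_{i_n}|\le b/4$, so $F(\hat x)\ge-2nb=-\rho/(2\sqrt n)$. On the other hand, $\min_{\mathcal X} F\le-\rho/\sqrt n$. Thus the error is at least $L\rho^2/(16n^2)$ with probability at least $1/4$. ∎

### A.2 Proof of Proposition 1

**Part 1.** The case $\Sigma=0$ is immediate. Otherwise put $s=\|\Sigma\|$. Gaussian integration gives
$$
m(\lambda):=\mathbb Ee^{-\lambda(r^2+\|v+\xi\|^2)}
=\frac{\exp\{-\lambda r^2-\lambda v^\top(I+2\lambda\Sigma)^{-1}v\}}{\det(I+2\lambda\Sigma)^{1/2}},
$$
$$
\mathbb E\big[(v+\xi)e^{-\lambda(r^2+\|v+\xi\|^2)}\big]=m(\lambda)(I+2\lambda\Sigma)^{-1}v.
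$$
By (4.1), it suffices to show that $\int m(\lambda)(1+2\lambda s)^{-1}d\lambda\ge(1-2/q)\int m(\lambda)d\lambda$.

The function $m(\lambda)(1+2\lambda s)^{q/2}$ is nonincreasing. Indeed, its exponential factor is nonincreasing, and the eigenvalues $s_i$ of $\Sigma$ satisfy
$$\sum_i\frac{s_i}{1+2\lambda s_i}\ge\frac{qs}{1+2\lambda s}.$$
Under the probability density proportional to $(1+2\lambda s)^{-q/2}$, the nonincreasing function $(1+2\lambda s)^{-1}$ has mean $1-2/q$. Two nonincreasing functions have nonnegative covariance, which proves the claim.

**Part 2.** Anderson's (1955) theorem states that, for such a density, $\mathbb P(\xi+sv\in E)$ is nonincreasing in $s\ge0$ for every symmetric convex set $E$. The same follows for the expectation of a nonnegative nonincreasing function of $\|\xi+sv\|$. Differentiating at $s=1$ gives
$$J_\lambda:=\mathbb E\big[\langle v,v+\xi\rangle e^{-\lambda\|v+\xi\|^2}\big]\ge0.$$

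Put $\sigma^2=\mathbb E\|\xi\|^2$ and $S=r^2+\|v\|^2+\sigma^2$. Pairing $\xi$ with $-\xi$ shows that
$$\mathbb E\big[\langle v,\xi\rangle e^{-\lambda\|v+\xi\|^2}\big]\ge-2\lambda\sigma^2\|v\|^2.$$
Together with $e^{-y}\ge1-y$, this yields $e^{-\lambda r^2}J_\lambda\ge\|v\|^2(1-3\lambda S)_+$. Integrating, the left side of (4.2) is at least $r^2\|v\|^2/(6S)$.

Let $w=(r^2+\|v+\xi\|^2)^{-1}$. Anderson's theorem gives $\mathbb Ew^2\le\mathbb E\|\xi\|^{-4}$. By Cauchy–Schwarz, both $\sigma^2\mathbb Ew$ and $\mathbb E[w\|\xi\|^2]$ are at most $B$. Using $\|v\|^2\le2\|v+\xi\|^2+2\|\xi\|^2$, we obtain $S\,\mathbb Ew\le3+3B\le6B$. This proves (4.2).

**Part 3.** Both sides of (4.2) are linear in the law. ∎

### A.3 Proof of Proposition 2

Write $v=\nabla f(x_t)$. We have $\gamma_h(g)^2\|g\|^2\le h^2\gamma_h(g)$. By smoothness and (4.2), the conditional expected decrease of $f$ is at least
$$\frac{\kappa^2}{L}\Big(\|v\|^2-\frac{h^2}2\Big)\mathbb E\gamma_h(v+\xi_t).$$
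If $\|v\|>h$, then $\gamma_h(v+\xi)\ge h^2\gamma_h(\xi)/(3\|v\|^2)$. The decrease is then at least $\kappa^2h^2p_t(h)/(6L)$. Sum over the rounds $t\le T$ before the first time that $\|\nabla f(x_t)\|\le h$. The total expected decrease is at most $\Delta$, which gives the bound. ∎

### A.4 Proof of Theorem 2

Condition on the history before the call, and imagine querying $x$ forever. Extend the finite stream by noiseless clients. The noises are then independent. Put
$$a_t=\mathbb E\gamma_h(\xi_t)\in[p_t(h),1],\qquad A_t=\sum_{i\le t}a_i,$$
so that $A_t\to\infty$. Also write
$$\psi_r(z)=\gamma_r(z)z,\qquad H_r(z)=\frac{2\gamma_r(z)zz^\top}{r^2+\|z\|^2}.$$
The Jacobian of $\psi_r$ is $\gamma_r(z)I-H_r(z)$, and its norm is at most $\gamma_r(z)$.

**Lemma 1.** *Under Condition 3, for all $r$ and $v$,*
$$
0\preceq\mathbb EH_r(\xi)\preceq(1-\kappa)\mathbb E\gamma_r(\xi)\,I,\qquad
\mathbb E\gamma_r(v+\xi)\le13\kappa^{-2}\,\mathbb E\gamma_r(\xi).
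$$

*Proof.* Symmetry gives $\mathbb E\psi_r(\xi)=0$. The first claim follows by dividing (4.2) by $\|v\|^2$ and letting $v\to0$ along each direction.

For the second, rescale so that $r=1$. Put $a=\mathbb E\gamma_1(\xi)$ and $b=\mathbb E\gamma_1(v+\xi)$. If $\|v\|\le1$, a pointwise comparison gives $b\le3a$.

Otherwise let $E=\{\|\xi\|\le2\|v\|\}$, so that $\mathbb P(E)\le5\|v\|^2a$. Since $\|\psi_1\|^2\le\gamma_1$, Cauchy–Schwarz gives
$$\|\mathbb E[\psi_1(v+\xi)1_E]\|\le\|v\|\sqrt{5ab}.$$
On $E^c$, the Jacobian along the segment from $\xi$ to $v+\xi$ has norm at most $4\gamma_1(\xi)$. Moreover, $\mathbb E[\psi_1(\xi)1_{E^c}]=0$ by symmetry. Hence $\|\mathbb E[\psi_1(v+\xi)1_{E^c}]\|\le4a\|v\|$. By (4.2),
$$\kappa b\le\sqrt{5ab}+4a\le\frac{\kappa b}2+\frac{5a}{2\kappa}+4a,$$
and the claim follows. ∎

**Lemma 2 (Accuracy of the pilot).** *Fix a finite index set $\mathcal I$ and let $A=\sum_{i\in\mathcal I}a_i$. With probability at least $1-Ce^{-cA}$, the following statements hold.*

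1. *Every $\theta$ with $\|\theta-\mu\|\le\delta h$ satisfies $\sum_{i\in\mathcal I}\gamma_h(g_i-\theta)\ge A/2$ and $\|\mathcal T_h^{\mathcal I}(\theta)-\mu\|\le\delta h$.*
2. *If $\mathcal I=\{1,\dots,t\}$, then $\|\theta_t-\mu\|\le\delta h$.*

*Proof.* We may assume $A\ge1$. All sums over $i$ range over $\mathcal I$. For $j\ge0$, set
$$U_{ij}=\gamma_{r_j}(\xi_i),\qquad V_{ij}=\psi_{r_j}(\xi_i)/r_j,\qquad H_{ij}=H_{r_j}(\xi_i),$$
$$n_j=\sum_i\mathbb EU_{ij},\qquad v_j=\sum_i\mathbb E[U_{ij}(1-U_{ij})].$$
Thus $n_0=A$. Let $Z_{ij}=(V_{ij},H_{ij}-\mathbb EH_{ij})$, viewed as one Euclidean vector. We first show that, with the stated probability,
$$
\sum_iU_{ij}\ge(1-2\delta)n_j\quad\text{and}\quad\Big\|\sum_iZ_{ij}\Big\|\le\delta^2n_j\qquad\text{for all }j\ge0. \tag{A.1}
$$

*Step 1: the total weights.* Group the scales by the integer $k=\lfloor\log_{1+\delta}(n_j/A)\rfloor$. At the first scale of group $k$, Chernoff's inequality gives $\sum_iU_{ij}\ge(1-\delta)n_j$, except with probability $\exp\{-\delta^2(1+\delta)^kA/2\}$. These probabilities sum to at most $Ce^{-cA}$. Since $U_{ij}$ is nondecreasing in $j$, the first part of (A.1) follows throughout each group.

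*Step 2: the fluctuations.* We have
$$\|V_{ij}\|^2=U_{ij}(1-U_{ij}),\qquad\|H_{ij}\|_F=2U_{ij}(1-U_{ij}).$$
Hence the $Z_{ij}$ are centered, $\|Z_{ij}\|\le2$, and $\sum_i\mathbb E\|Z_{ij}\|^2\le2v_j$.

For independent centered vectors in a Hilbert space, Pinelis and Sakhanenko (1986) prove that
$$\mathbb E\cosh\Big(\lambda\Big\|\sum_iZ_i\Big\|\Big)\le\prod_i\mathbb E\big(e^{\lambda\|Z_i\|}-\lambda\|Z_i\|\big).$$
With $\lambda=\delta^2/4$, the right side is at most $e^{2\lambda^2v_j}$. Apply Markov's inequality to $\cosh-1$, and use $v_j\le n_j$ and $n_j\ge1$. This gives
$$
\mathbb P\Big(\Big\|\sum_iZ_{ij}\Big\|>\delta^2n_j\Big)\le\frac{e^{2\lambda^2v_j}-1}{\cosh(\lambda\delta^2n_j)-1}\le Cv_je^{-\delta^4n_j/8}.
$$
The factor $v_j$ allows a union bound over infinitely many scales. Direct calculation shows that
$$\gamma_{\beta r}-\gamma_r\ge(1-\beta^{-2})\gamma_r(1-\gamma_r),\qquad\gamma_{\beta r}\le3\gamma_r.$$
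Thus $v_j\le C(n_{j+1}-n_j)$ and $n_{j+1}\le3n_j$. The sum of the failure probabilities is at most $C\int_A^\infty e^{-\delta^4u/24}du$. This proves (A.1).

*Step 3: contraction.* Assume (A.1). Let $r=r_j$ and $e=\theta-\mu$, with $\|e\|\le\delta r$. Put $q_i=r^2+\|\xi_i\|^2$ and $y_i=(2\langle\xi_i,e\rangle-\|e\|^2)/q_i$. Then
$$|y_i|\le3\|e\|/\sqrt{q_i}\le3\delta,\qquad\gamma_r(g_i-\theta)=\frac{U_{ij}}{1-y_i}\ge\frac{U_{ij}}{1+3\delta}. \tag{A.2}$$
Expanding $(1-y)^{-1}=1+y+y^2/(1-y)$ gives
$$\big\|\gamma_r(g_i-\theta)\xi_i-rV_{ij}-H_{ij}e\big\|\le19\delta^2r\,U_{ij}.$$
By Lemma 1, (A.1) and (A.2),
$$
\|\mathcal T_r^{\mathcal I}(\theta)-\mu\|
\le(1+3\delta)\Big\{\frac{1-\kappa+2\delta}{1-2\delta}+19\delta\Big\}\delta r
\le(1-\kappa+26\delta)\delta r\le\frac{\delta r}{\beta}. \tag{A.3}
$$
Taking $j=0$ in (A.1)–(A.3) proves the first statement.

For the second, the point $\mathcal T_h^{\mathcal I}(\mu)$ lies in the convex hull of the replies and within $h$ of $\mu$. Therefore
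$$\|g_1-\mu\|\le h+\max_i\|g_i-g_1\|\le\delta r_J.$$
Applying (A.3) for $j=J,\dots,1$ gives $\|\theta_t-\mu\|\le\delta h$. ∎

**Lemma 3 (False acceptance).** *Fix $\theta$ and $s$. The probability $P_\theta$ that (4.3) holds for some $t>s$ satisfies*
$$\|\theta-\mu\|^2P_\theta\le(2\mathrm e/\kappa)^2h^2.$$

*Proof.* Let $R=\|\mu-\theta\|/h$. We may assume $R>2\mathrm e/\kappa$. Put $\lambda=\log(\kappa R/2)>1$, and let $u$ be the unit vector along $\mu-\theta$. For $i>s$, define
$$W_i=\gamma_h(g_i-\theta),\qquad Y_i=W_i\langle u,g_i-\theta\rangle/h.$$
Then $Y_i^2\le W_i(1-W_i)\le1/4$, and (4.2) gives $\mathbb EY_i\ge\kappa R\,\mathbb EW_i$. By convexity, $e^{\lambda W_i}\le1+(e^\lambda-1)W_i$. Also $e^{-Y_i}\le\min\{2,\,1-Y_i+Y_i^2\}$. Consequently,
$$e^{\lambda W_i-Y_i}\le1-Y_i+2e^\lambda W_i=1-Y_i+\kappa RW_i.$$
Thus $\exp\{\sum_{s<i\le t}(\lambda W_i-Y_i)\}$ is a nonnegative supermartingale starting at one.

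When (4.3) holds, $\sum Y_i\le\sum W_i$ and $\sum W_i\ge2$. The supermartingale is then at least $e^{2(\lambda-1)}$. Ville's maximal inequality gives $P_\theta\le\{2\mathrm e/(\kappa R)\}^2$. ∎

We now prove the three claims of the theorem. Let $\mathcal F_t$ contain the replies and nomination decisions through time $t$. For the analysis, these continue after the algorithm has returned.

**Cost.** Fix $n\ge5$. For $k=1,2,3$, let $t_k$ be the first $t$ with $A_t\ge kn$. These times are deterministic. Call $t\in(t_1,t_2]$ *good* if $\|\theta_{t-1}-\mu\|\le\delta h$. This event belongs to $\mathcal F_{t-1}$, and by Lemma 2 it fails with probability at most $Ce^{-cn}$. Markov's inequality, applied to the sum of $a_t$ over the times that are not good, yields
$$\sum_{t\text{ good}}a_t\ge(n-1)/2 \tag{A.4}$$
except with probability $Ce^{-cn}$.

At a good time, (A.2) shows that the conditional probability of nomination is at least $a_t/2$. Since $(1-p)e^p\le1$, the process
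$$1\{\text{no nomination at a good time through }t\}\exp\Big(\sum_{i\le t,\ i\text{ good}}a_i/2\Big)$$
is a supermartingale. Hence the probability that (A.4) holds without a nomination at a good time is at most $e^{-(n-1)/4}$.

Condition on the history through the first such nomination, at time $s\le t_2$. The replies in $(s,t_3]$ are fresh, and their values $a_i$ sum to at least $n-1\ge4$. By the first part of Lemma 2, the nominee satisfies (4.3) at time $t_3$, except with probability $Ce^{-cn}$. Therefore
$$\mathbb P(\tau>t_3)\le Ce^{-cn},\qquad A_{t_3}\le3n+1.$$
It follows that $\tau<\infty$ almost surely, $\mathbb EA_\tau\le C$, and $\mathbb Ee^{cA_\tau}\le2$ after decreasing $c$. Since $p_t(h)\le a_t$, the cost claim follows.

**Variance.** The output is a nominee that passes its test. Hence $\|\hat g-\mu\|^2$ is at most the sum of the squared errors of all pilots that are nominated by time $\tau$ and would ever pass. For a nomination at time $t$, apply Lemma 3 conditionally on $\mathcal F_t$. Then use $\{t\le\tau\}\in\mathcal F_{t-1}$ and Lemma 1 to obtain
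$$
\mathbb E\|\hat g-\mu\|^2
\le Ch^2\,\mathbb E\sum_{t=2}^{\tau}\mathbb E[\gamma_h(g_t-\theta_{t-1})\mid\mathcal F_{t-1}]
\le Ch^2\,\mathbb EA_\tau\le Ch^2.
$$

**Unbiasedness.** Replace every $g_t$ by $2\mu-g_t$, keeping the auxiliary randomness fixed. Every pilot is reflected through $\mu$. All weights, nominations and tests are unchanged, so the output is also reflected. The replacement preserves the joint law. Thus $\hat g-\mu$ is symmetric, and it has mean zero because it is integrable. ∎

### A.5 Proof of Theorem 3

Extend the stream after $T$ by noiseless clients, so that every run is defined. Let $Y_i$ be the error of the run with $K=2^i$, and let $Y_{-1}\le C\varepsilon_1$ be the error of the starting point. Theorem 2 and the base guarantees give
$$\mathbb EY_i\le C\varepsilon_{2^i},\qquad\mathbb EY_i^2\le C\varepsilon_1^2\qquad(i\ge0).$$
The second bound holds in Classes I and II because the error is always at most $\varepsilon_1$. In Class III it follows from the base guarantee.

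Let $c\le1$ be the constant in the cost bound of Theorem 2. If $K_T<4/c$, then
$$\mathbb E\operatorname{Err}(\hat x_T)\le\sum_{i\ge-1}\mathbb EY_i\le C\varepsilon_1\le C\mathcal R_T.$$

Otherwise let $k\ge0$ be the largest integer with $2^{k+1}\le cK_T/2$. Runs $0,\dots,k$ make fewer than $2^{k+1}$ calls, all with $h\ge h_{K_T}$. If they are not complete by time $T$, their total cost is at least $N_T(h_{K_T})\ge K_T$. By Theorem 2 and iterated conditioning, this event has probability at most
$$2^{2^{k+1}}e^{-cK_T}\le e^{-cK_T/2}.$$
Applying Cauchy–Schwarz to the runs with $i<k$, we obtain
$$
\mathbb E\operatorname{Err}(\hat x_T)\le\sum_{i\ge k}\mathbb EY_i+C(k+1)\varepsilon_1e^{-cK_T/4}.
$$
The first term is bounded by a geometric series of order $\varepsilon_{K_T}$. The second is at most $C\varepsilon_1/K_T^2\le C\varepsilon_{K_T}$. ∎

### A.6 Proof of Theorem 4

Rescale so that $G=1$, and let $\mathcal X$ be the centered disk of diameter $D$. Put $J=\log T$. Draw independent $\lambda_t$ with density $Z^{-1}\lambda^{-2}\log(T\lambda)$ on $[1/T,1]$. Then $Z\le T$, and $\bar\lambda:=\mathbb E\lambda_t=J^2/(2Z)$. Given $\lambda_t$, let $\xi_t\sim N(0,I_2/\lambda_t)$.

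The marginal density of the noise at $z$ is $P(\|z\|^2/2)/(2\pi Z)$, where
$$P(u)=\int_{1/T}^1e^{-\lambda u}\log(T\lambda)\frac{d\lambda}\lambda.$$
Let $Q(u)=\int_{1/T}^1e^{-\lambda u}\lambda^{-1}d\lambda$. Integration by parts gives $-uP'(u)\le Q(u)$. Since $\log(T\lambda)\ge\int_{1/T}^\lambda e^{-su}s^{-1}ds$, we also have $P\ge Q^2/2$. The Fisher information for a shift in the first coordinate is therefore
$$
I=\frac1Z\int_0^\infty\frac{uP'(u)^2}{P(u)}du
\le\frac{\sqrt2}Z\int_0^\infty\frac{-P'(u)}{\sqrt{P(u)}}du
=\frac{2J}Z=\frac{4\bar\lambda}J.
$$

Take $f_\pm(x)=\pm\eta\langle e_1,x\rangle$, with $\eta^2=J/(16T\bar\lambda)\le1/(8J)\le1$. The replies do not depend on the queries. For one reply, the squared $L_2$ distance between the square roots of the two densities is at most $\eta^2I$. The two transcripts thus have total variation distance at most $(T\eta^2I)^{1/2}\le1/2$. The two errors sum to $\eta D$ at every point, so the risk averaged over signs and profiles is at least $\eta D/4$.

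It remains to bound the average oracle rate. The variable $N=N_T(1)=\sum_t\lambda_t/(\lambda_t+2)$ is a sum of independent variables in $[0,1]$, and $\mathbb EN\ge T\bar\lambda/3$. Hence
$$\mathbb E\frac1{1+N}=\int_0^1\mathbb Es^N\,ds\le\int_0^1e^{-(1-s)\mathbb EN}ds\le\frac1{\mathbb EN}.$$
Since $K_T\ge(1+N)/3$, Jensen's inequality gives $\mathbb E\mathcal R_T\le3D/\sqrt{T\bar\lambda}$. The ratio of the two averages is at least $\sqrt J/48$, so some sign and profile attain at least this ratio. ∎
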